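# A Wide-Neighborhood Path-Following Algorithm That Solves Linear Programs in $\tilde O(n^{\omega}L)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hung and Ye proved that a wide-neighborhood algorithm of order $r$ solves a linear program with $n$ variables in $O(n^{\frac{r+1}{2r}}L)$ iterations of $O(n^3)$ arithmetic operations each. The total has since been lowered to about $n^\omega L$ arithmetic operations, where $\omega$ is an exponent for matrix multiplication. When these operations are performed on $O(L)$-bit numbers, the running time is quadratic in $L$. We remove the second factor $L$. For integer data with a constraint matrix of full row rank, we give a deterministic algorithm that finds an exact strictly complementary solution of the homogeneous self-dual model in $O(L)$ iterations and $\tilde O(n^\omega L)$ *bit* operations. It starts from any, possibly infeasible, point with $L$-bit integer entries in a wide neighborhood with constant parameter, and it stays in that neighborhood. Here $2^L$ need only bound $n+1$ times the largest subdeterminant of the data.

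**Key words:** Linear programming, interior-point algorithm, wide neighborhood, bit complexity.

## 1 Introduction

We study the pair of linear programs

$$
(LP)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (LD)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\},
$$

where $A\in Z^{m\times n}$ has rank $m$, $b\in Z^m$ and $c\in Z^n$. Let $\Delta$ be the largest absolute value of a minor of $\begin{pmatrix}A&b\\ c^T&0\end{pmatrix}$, and let $L$ be a given integer with $(n+1)\Delta\le 2^L$. One may take $L$ of the order of the data length. If all entries have at most $B$ bits, Hadamard's inequality also allows $L=O(m(B+\log n))$.

We write $e$ for the all-ones vector, $X$ for $\operatorname{diag}(x)$, and $\|\cdot\|$ for the Euclidean or spectral norm. The notation $\tilde O$ hides factors polylogarithmic in its argument.

Throughout, $\omega\in(2,3]$ is a constant such that two $n\times n$ matrices of $\pi$-bit integers can be multiplied in $\tilde O(n^\omega\pi)$ bit operations. Every number in this range above the usual matrix multiplication exponent qualifies, for instance $2.372$ [2]. A recent preprint [18] announces that the usual exponent is at most $9/4$.

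A path-following algorithm reduces the mean $\mu$ of the products $x_is_i$ while keeping each product away from zero. The wide neighborhood

$$
\mathcal N_\infty^\sim(\beta)=\{(x,s)>0:\ Xs\ge\beta\mu e\},\qquad \beta\in(0,1),
$$

asks for nothing more, not even feasibility. Hung and Ye [12, Theorem 7] start anywhere in this set and find a strictly complementary solution of the homogeneous self-dual model in $O(n^{\frac{r+1}{2r}}L)$ iterations, for $1\le r\le n$. Each iteration costs $O(n^3)$ arithmetic operations.

Two lines of work have improved on that theorem. The first concerns iterations. Ai and Zhang [1] and Potra [19], among others, reached $O(\sqrt nL)$ iterations in wide neighborhoods.

The second concerns total arithmetic. Cohen, Lee and Song [6], and deterministically van den Brand [4], brought the cost of halving the gap close to that of one matrix multiplication. Jiang, Kyng and Zöcklein [14] recently obtained $n^{\omega+o(1)}$ for every value of the exponent. Their randomized method reduces the gap by a constant factor in each iteration, using one matrix inversion and $\tilde O(n^2)$ further operations.

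These counts ignore the length of the numbers. The Newton systems can have condition number $2^{\Omega(L)}$, and the analyses of Karmarkar [15] and Vaidya [21] carry $O(L)$ bits through every iteration. Ghadiri, Peng and Vempala [9] analyzed the bit complexity of the methods based on fast inverse maintenance. Their bound is again a product of a word length and a number of phases, and both are of order $L$ when an exact solution is wanted.

Thus, when $m$ is comparable to $n$, the best interior-point bound known to us is of order $n^\omega L^2$ bit operations. Iterative refinement [10] makes polynomially many calls to a limited-precision LP solver, but treats that solver as an oracle. A recent preprint [24] reports a strongly polynomial algorithm, whose arithmetic count $O(nm^2+m^{50})$ has a much higher degree. We therefore ask whether an interior-point method must really pay for $L$ bits in every iteration.

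We show that it need not. For constant $\beta$ and any initial point in $\mathcal N_\infty^\sim(\beta)$ with $L$-bit integer entries, our algorithm reaches the conclusion of [12, Theorem 7] in

$$
O(L)\ \text{iterations and}\ \tilde O(n^\omega L)\ \text{bit operations in all.}
$$

This is the cost of polylogarithmically many multiplications of matrices with $L$-bit entries. For $B$-bit data it is $\tilde O(n^\omega mB)$, in place of $\tilde O(n^\omega m^2B^2)$.

The saving comes from describing the constraints in coordinates scaled by the current iterate. In these coordinates they are given by an isometry, and $O(k\log n)$ bits per entry of this isometry suffice for the next $k$ iterations. We therefore compute it to about $2^j\log n$ bits only once in every $2^j$ iterations.

The principle that leading bits determine the first steps comes from the fast gcd algorithms of Lehmer [16] and Schönhage [20]. Novocin, Stehlé and Villard [17] used it for lattice reduction. Our contribution is to make it work for linear programming.

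The model we use is that of Ye, Todd and Mizuno [23]. The long step follows [14], which solves a fixed-point equation based on Smale's parametrization of the central path; the $O(L)$ iteration count is thus not new. We need a deterministic version of that step that tolerates rounding, and we build it from multiplicative weights [3] and partial updating [15].

Section 2 introduces the coordinates and the generic algorithm. Section 3 describes the step, and Section 4 analyzes it. Section 5 gives the precision schedule and proves the main theorem. Section 6 discusses its scope.

## 2 The Homogeneous Self-Dual Algorithm in Local Coordinates

Let $N=n+1$. From now on $x$ and $s$ lie in $R^N$, with the homogenizing variables $\tau$ and $\kappa$ as their last entries, and $\mu=x^Ts/N$. Put

$$
\bar A=(A\ \ {-b}),\qquad E=\begin{pmatrix}0&c\\-c^T&0\end{pmatrix},\qquad H(y,x,s)=(\bar Ax,\ Ex-\bar A^Ty-s).
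$$

The homogeneous model is

$$
(HLF)\qquad H(y,x,s)=0,\quad x\ge0,\quad s\ge0 .
$$

Since $E$ is skew-symmetric, any two elements $(y,x,s)$ and $(y',x',s')$ of the kernel of $H$ satisfy

$$
x^Ts'+s^Tx'=0. \tag{1}
$$

In particular, every solution of (HLF) has $x^Ts=0$. Some solution is strictly complementary, meaning that $x+s>0$ [11]. If such a solution has $\tau>0$, division by $\tau$ gives optimal solutions of (LP) and (LD). Otherwise it certifies that one of the two is infeasible [23].

Fix rational constants $\beta,\gamma\in(0,1)$; the constants hidden in our bounds may depend on them. Fix an integer initial point $(y^0,x^0,s^0)$ with $(x^0,s^0)\in\mathcal N^\sim_\infty(\beta)$, for example $(0,e,e)$.

Let $\mathcal M$ be the affine space of all pairs $(\hat x,\hat s)$, of any sign, for which there are $\hat y$ and $\theta$ with

$$
H(\hat y,\hat x,\hat s)=\theta H(y^0,x^0,s^0),\qquad (s^0)^T\hat x+(x^0)^T\hat s=(1+\theta)N\mu^0. \tag{2}
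$$

The initial pair belongs to $\mathcal M$, with $\theta=1$. By (1) we have $(\hat x-\theta x^0)^T(\hat s-\theta s^0)=0$, and hence

$$
\hat x^T\hat s=\theta N\mu^0. \tag{3}
$$

Now take any positive pair $(x,s)$, not necessarily in $\mathcal M$. Define

$$
w=Xs/\mu,\qquad \langle u,v\rangle_w=\sum_iw_iu_iv_i,\qquad \|u\|_w^2=\langle u,u\rangle_w ,
$$

so that $w^Te=N$. The *local coordinates* of $(\hat x,\hat s)$ at $(x,s)$ are

$$
z=X^{-1}\hat x+S^{-1}\hat s,\qquad q=X^{-1}\hat x-S^{-1}\hat s. \tag{4}
$$

**Lemma 1.** *The map $(\hat x,\hat s)\mapsto z$ is a bijection from $\mathcal M$ onto $R^N$. On $\mathcal M$ we have $q=Qz+g$ for a matrix $Q$ and a vector $g$, and $\|Qu\|_w=\|u\|_w$ for all $u$.*

**Proof.** System (2) has $m+N+1$ equations in $m+2N+1$ unknowns. The pair $(\hat x,\hat s)$ determines $\theta$, and it determines $\hat y$ because $\bar A$ has full row rank. So $\dim\mathcal M\ge N$.

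Let $(d_x,d_s)$ be the difference of two points of $\mathcal M$, and let $d_\theta$ be the difference of their parameters. By (1) and (2),

$$
(d_x-d_\theta x^0)^T(d_s-d_\theta s^0)=0,\qquad (s^0)^Td_x+(x^0)^Td_s=d_\theta N\mu^0 .
$$

These give $d_x^Td_s=0$. The differences $d_z,d_q$ of the local coordinates therefore satisfy

$$
\|d_z\|_w^2-\|d_q\|_w^2=4d_x^Td_s/\mu=0 .
$$

Thus $d_z=0$ forces $d_q=0$, so the map is injective. By the dimension bound it is bijective. The same identity shows that $Q$ is an isometry. $\square$

We call the $N\times(N+1)$ matrix $\Phi=(Q\ \ g)$ the *chart* at $(x,s)$. We also put $h=2Qe+g$, so that on $\mathcal M$

$$
q=Q(z-2e)+h. \tag{5}
$$

Note that $h=0$ exactly when $(x,s)\in\mathcal M$.

Let $\epsilon$ be the largest power of two, and $\Gamma$ the smallest power of two, such that

$$
\epsilon\le\frac{\gamma(1-\gamma)(1-\beta)}{32},\qquad \Gamma\ge\frac{8N}{\beta\epsilon}.
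$$

Then $\epsilon\le1/128$ is a constant and $\Gamma=O(N)$. A pair is *admissible* if it lies in $\mathcal N_\infty^\sim(\beta)$ and has $\|h\|_\infty\le\epsilon$. The initial pair is admissible.

At an admissible pair we have $\beta\le w_i\le N$. Hence the operator norms $\|\cdot\|$ and $\|\cdot\|_w$ differ by a factor of at most $\sqrt{N/\beta}$. Also $\|g\|_w\le3\sqrt N$, so

$$
\|\Phi\|\le4\sqrt{N/\beta}\le\Gamma. \tag{6}
$$

For a power of two $\rho\le1$, a *$\rho$-copy* of $\Phi$ is a matrix $\tilde\Phi$ with $\|\tilde\Phi-\Phi\|\le\rho$ whose entries are integer multiples of $\rho/\Gamma$. At an admissible pair, these entries have $O(\log(\Gamma/\rho))$ bits. Any approximation with error at most $\rho/2$ can be rounded to a $\rho$-copy.

**The generic algorithm.** For $k=0,1,\dots,K-1$:

1. Obtain a $\Gamma^{-8}$-copy of the chart $\Phi^k$ at $(x^k,s^k)$.
2. Use it to compute an admissible pair $(x^{k+1},s^{k+1})$ with a smaller gap. $\square$

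Algorithm 1 below carries out Step 2, and Algorithm 2 supplies Step 1. The vector $y$ is recovered only at the end.

## 3 The Long Step: Algorithm 1

Let $(x,s)$ be admissible and let $(\tilde Q\ \ \tilde g)$ be a $\Gamma^{-8}$-copy of its chart. Put $R=(1-\Gamma^{-7})\tilde Q$. Lemma 1, the comparison of norms and (6) give

$$
\|R\|_w\le1,\qquad \|R-Q\|\le\Gamma^{-5}. \tag{7}
$$

In local coordinates, a positive pair satisfies $\hat x_i\hat s_i=\gamma\mu$ exactly when $z_i=\sqrt{q_i^2+4\gamma/w_i}$. We therefore look for an approximate fixed point of the map $F$ with components

$$
F_i(z)=\sqrt{\big(R(z-2e)\big)_i^2+4\gamma/w_i}.
$$

Each $F_i$ is convex. By (7),

$$
\|F(z)\|_w^2\le\|z-2e\|_w^2+4\gamma N=\|z\|_w^2-4w^Tz+4(1+\gamma)N. \tag{8}
$$

Let $\Lambda\ge1$ be the smallest power of two with $\epsilon\Lambda\ge1+\log_2(\Gamma\Lambda)$. Then $1/\epsilon\le\Lambda=O(\log N)$. Set

$$
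\eta=\frac1{\Gamma\Lambda},\qquad T=\frac{\Lambda}{\eta}=O(N\log^2N).
$$

The *grid* is the set of integer multiples of $\epsilon\eta$.

**Algorithm 1**

1. Set $v^0=z^0=2e$. For $t=0,\dots,T-1$ and every $i$, do the following.

   (a) Choose a grid number $f_i^t$ with $\max\{0,F_i(z^t)-\epsilon\}\le f^t_i\le F_i(z^t)$, and put $r^t_i=f^t_i-z^t_i$.

   (b) Let $v_i^{t+1}$ be $v_i^t(1+\eta r_i^t)$, rounded up to the grid.

   (c) If $(v_i^{t+1}-z_i^t)^2>\epsilon(1+z_i^t)$, *refresh* coordinate $i$ by setting $z_i^{t+1}=v_i^{t+1}$. Otherwise set $z_i^{t+1}=z_i^t$.

2. Compute
$$
\bar z=\frac1T\sum_{t<T}z^t,\qquad z^+=\frac{\bar z+6\epsilon e}{1+3\epsilon},\qquad \tilde q=\tilde Qz^++\tilde g .
$$

3. Let $x^+$ and $s^+$ be $\frac12X(z^++\tilde q)$ and $\frac12S(z^+-\tilde q)$, with each entry rounded to $3\log_2\Gamma+1$ significant bits. $\square$

The vector $R(z^t-2e)$ is maintained exactly. It changes only at a refresh, and then by a multiple of one column of $R$. The output is stored in floating-point form.

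## 4 Complexity Analysis of Algorithm 1

We first show that $\bar z$ has the properties needed for a long step.

**Lemma 2.** *All entries of $v^t$ and $z^t$ lie in $(0,\Gamma\Lambda/2]$. Moreover,*

$$
F(\bar z)\le\bar z+2\epsilon e,\qquad w^T\bar z\le(1+\gamma+4\epsilon)N,\qquad \frac1T\sum_{t<T}\|r^t\|_w^2\le20N .
$$

**Proof.** Suppose that $v^0,\dots,v^t$ are positive. Then so are $z^0,\dots,z^t$, because each of their entries is copied from one of these vectors.

Since $0\le z^t+r^t\le F(z^t)$, inequality (8) gives

$$
2\langle z^t,r^t\rangle_w+\|r^t\|_w^2+4w^Tz^t\le4(1+\gamma)N .
$$

Rule (c) ensures that $\|v^t-z^t\|_w^2\le\epsilon(N+w^Tz^t)$. Therefore

$$
2\langle v^t,r^t\rangle_w\le2\langle z^t,r^t\rangle_w+\tfrac12\|r^t\|_w^2+2\epsilon(N+w^Tz^t).
$$

Rule (b) gives $w^Tv^{t+1}\le w^Tv^t+\eta\langle v^t,r^t\rangle_w+\epsilon\eta N$. Combining the three inequalities, we obtain

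$$
\frac2\eta\big(w^Tv^{t+1}-w^Tv^t\big)+\tfrac12\|r^t\|_w^2+(4-2\epsilon)w^Tz^t\le4(1+\gamma+\epsilon)N. \tag{9}
$$

The same holds in all earlier rounds. So $w^Tv$ starts at $2N$ and grows by at most $6\eta N$ per round, and it is at most $8N\Lambda$ up to round $t+1$. Consequently the entries of $v^0,\dots,v^t$, and those of $z^t$, are at most $8N\Lambda/\beta\le\Gamma\Lambda/2$. It follows that

$$
\eta r_i^t\ge-\eta z_i^t\ge-\tfrac12 ,
$$

and so $v^{t+1}>0$. This proves the first assertion by induction.

Now average (9) over $t<T$. Using $w^Tv^T>0$ and $\eta T=\Lambda\ge1/\epsilon$, we get

$$
\frac1{2T}\sum_{t<T}\|r^t\|_w^2+(4-2\epsilon)w^T\bar z\le4(1+\gamma+2\epsilon)N\le 10N .
$$

This gives the second and third inequalities of the lemma.

For the first, recall that $\ln(1+u)\ge u-u^2$ when $u\ge-1/2$. Since (b) rounds upward,

$$
\ln(\Gamma\Lambda)\ge\ln\frac{v_i^T}{v_i^0}\ge\eta\sum_{t<T}r_i^t-\eta^2\sum_{t<T}(r_i^t)^2 .
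$$

Dividing by $\Lambda$ and using $w_i\ge\beta$, we find

$$
\frac1T\sum_{t<T}r_i^t\le\frac{\ln(\Gamma\Lambda)}\Lambda+\frac{20\eta N}\beta\le\frac{\ln(\Gamma\Lambda)+1}{\Lambda}\le\epsilon .
$$

Finally, $F_i(z^t)\le z_i^t+r_i^t+\epsilon$. Averaging and using the convexity of $F_i$ gives $F_i(\bar z)\le\bar z_i+2\epsilon$. $\square$

**Lemma 3.** *Algorithm 1 makes $O(N\log N)$ refreshes. Given the numbers $4\gamma/w_i$ to a suitable constant accuracy, Steps 1 and 2 take $\tilde O(N^2)$ bit operations.*

**Proof.** Consider a refresh of coordinate $i$. Let $I$ be the set of rounds since its previous refresh, or since the start, up to and including this one. During these rounds $z_i^t$ has a fixed value $a$. The entry $v_i^t$ starts at $a$ and satisfies $v_i^t\le a+\sqrt{\epsilon(1+a)}\le2(1+a)$. Since a refresh occurs,

$$
\sqrt{\epsilon(1+a)}<\sum_{t\in I}|v_i^{t+1}-v_i^t|\le\eta\sum_{t\in I}\big(2(1+a)|r_i^t|+1\big).
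$$

Divide by $\sqrt{1+a}$ and use $2\sqrt{1+a}\,|r|\le1+a+r^2$. This gives

$$
\sqrt\epsilon<\eta\sum_{t\in I}\big((r_i^t)^2+z_i^t+2\big).
$$

For a fixed $i$, the sets $I$ are disjoint. Summing over all refreshes and applying Lemma 2, we see that their number is at most $25N\Lambda/(\beta\sqrt\epsilon)$.

Each round and each refresh costs $O(N)$ operations, so there are $O(N^2\log^2N)$ operations in all. The entries of $R$, $v^t$ and $z^t$ have $O(\log N)$ bits. Hence every operation, including the approximate square root in (a), acts on $O(\log N)$-bit numbers. $\square$

The next result shows that rounding errors do not accumulate from one iteration to the next.

**Proposition 4.** *If $(x,s)$ is admissible, then so is $(x^+,s^+)$. Moreover,*

$$
\mu^+\le\frac{1+\gamma}2\,\mu,\qquad \Gamma^{-1}\le\frac{x_i^+}{x_i},\ \frac{s_i^+}{s_i}\le\Gamma\quad\text{for all } i .
$$

**Proof.** Let $(\hat x,\hat s)$ be the point of $\mathcal M$ with local coordinates $z^+$ and $q^+=Qz^++g$. We first study this exact point and then account for the rounding.

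Put $\bar q=R(\bar z-2e)$. Lemma 2 gives $\|\bar z-2e\|\le3N/\beta+2\sqrt N\le\Gamma$. By (5),

$$
(1+3\epsilon)q^+=Q(\bar z-2e)+(1+3\epsilon)h .
$$

By (7) and admissibility, this vector differs from $\bar q$ by at most $3\epsilon$ in each entry. Lemma 2 now yields

$$
(1+3\epsilon)(z_i^+\pm q_i^+)\ge F_i(\bar z)\pm\bar q_i+\epsilon .
$$

We have $F_i(\bar z)>|\bar q_i|$ and $F_i(\bar z)^2-\bar q_i^2=4\gamma/w_i$. Therefore

$$
\frac{\hat x_i}{x_i},\ \frac{\hat s_i}{s_i}\ge\frac\epsilon4,\qquad \hat x_i\hat s_i\ge\frac{\gamma\mu}{(1+3\epsilon)^2}. \tag{10}
$$

Lemma 2 also gives $w^Tz^+\le(1+\gamma+7\epsilon)N$. In particular, the two ratios in (10) are at most $z_i^+\le3N/\beta$.

For the gap, use $\|q^+-h\|_w=\|z^+-2e\|_w$ to write

$$
\frac{4\hat x^T\hat s}\mu=\|z^+\|_w^2-\|q^+\|_w^2=4w^Tz^+-4N-2\langle q^+,h\rangle_w+\|h\|_w^2 .
$$

By (10) we have $|q_i^+|\le z_i^+$. The right-hand side is thus at most $(4+2\epsilon)w^Tz^+-4N+\epsilon^2N$, and so

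$$
\hat x^T\hat s/N\le(\gamma+9\epsilon)\mu. \tag{11}
$$

We turn to the rounding. Since $\|(z^+;1)\|\le\Gamma$, we have $\|\tilde q-q^+\|\le\Gamma^{-7}$. By (10), this causes a relative error of at most $\Gamma^{-6}$ in each entry. Step 3 adds a relative error of at most $\Gamma^{-3}$. Hence

$$
\left|\frac{\hat x_i}{x_i^+}-1\right|,\ \left|\frac{\hat s_i}{s_i^+}-1\right|\le\Gamma^{-2}. \tag{12}
$$

The ratios $x_i^+/x_i$ and $s_i^+/s_i$ therefore lie in $[\epsilon/8,\,6N/\beta]\subset[\Gamma^{-1},\Gamma]$. From (10)–(12) and $\Gamma^{-2}\le\epsilon$ we get

$$
x_i^+s_i^+\ge(\gamma-8\epsilon)\mu,\qquad \mu^+\le(\gamma+12\epsilon)\mu .
$$

By the choice of $\epsilon$, these imply $x_i^+s_i^+\ge\beta\mu^+$ and $\mu^+\le\frac{1+\gamma}2\mu$.

It remains to bound the vector $h^+$ of the new chart. By (12), the local coordinates $(z,q)$ of $(\hat x,\hat s)$ at $(x^+,s^+)$ satisfy $\|z-2e\|_\infty\le2\Gamma^{-2}$ and $\|q\|_\infty\le2\Gamma^{-2}$. Applying (5) and Lemma 1 at the new pair gives

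$$
\|h^+\|_\infty\le4\Gamma^{-2}\sqrt{N/\beta}\le\epsilon. \qquad\square
$$

## 5 Algorithm 2 and Its Complexity

Computing every chart from the original data would bring back the second factor $L$. We instead compute each chart from an earlier one. The basic tool is the logarithmic stability of recursive matrix inversion, due to Demmel, Dumitriu and Holtz [7]. We include the short argument.

**Lemma 5.** *Let $\pi\ge\log_2N$. Let $J$ be a square matrix of order $O(N)$ whose entries are fixed-point binary numbers with $O(\pi)$ bits, and suppose that $\|J^{-1}\|\le2^{O(\pi)}$. Then $J^{-1}$ can be computed to within $2^{-\pi}$ in $\tilde O(N^\omega\pi)$ bit operations.*

**Proof.** Since $J^{-1}=(J^TJ)^{-1}J^T$, it suffices to invert, to within a given $\rho\le 1$, a symmetric matrix $Z$ with spectrum in $[1/\chi,\chi]$. Here $\chi\ge2$, and initially $\log\chi$ and $\log(1/\rho)$ are $O(\pi)$. We pad $Z$ with an identity block so that its order is a power of two.

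Split $Z$ into four equal blocks. The block $Z_{11}$ and its Schur complement have their spectra in $[1/\chi,\chi]$. The blocks of $Z^{-1}$ are fixed polynomials in $Z_{12}$, $Z_{21}$ and the inverses of these two matrices.

Put $\rho'=\rho\chi^{-a}$, where $a$ is a large absolute constant. Invert $Z_{11}$ recursively to within $\rho'$. Form the Schur complement from the result, symmetrize it, and round it to within $\rho'$. Its error is at most $2\chi^2\rho'$, so its spectrum lies in $[1/(2\chi),2\chi]$. Invert it recursively to within $\rho'$.

Assembling and rounding the blocks gives $Z^{-1}$ with error $\chi^{O(1)}\rho'$, where the exponent does not depend on $a$. This error is at most $\rho$ when $a$ is large.

The recursion has depth $O(\log N)$, and $\chi$ at most doubles at each level. So all numbers have $O(\pi\log N)$ bits. Each call makes two recursive calls and $O(1)$ matrix products, which gives the stated cost. $\square$

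The next lemma is the key to the schedule. The precision lost in passing from one chart to another depends only on how far apart the two pairs are. It does not depend on the data.

**Lemma 6.** *Let $(x,s)$ and $(x',s')$ be admissible, with charts $\Phi$ and $\Phi'$. Let $D\ge\Gamma$ be a power of two, and suppose that all ratios $x_i'/x_i$ and $s_i'/s_i$ lie in $[1/D,D]$. Given these ratios to within $D^{-16}$ and a $D^{-16}$-copy of $\Phi$, one can compute a $D^{-8}$-copy of $\Phi'$ in $\tilde O(N^\omega\log D)$ bit operations.*

**Proof.** Define the diagonal matrices

$$
U=\tfrac12(X^{-1}X'+S^{-1}S'),\qquad V=\tfrac12(X^{-1}X'-S^{-1}S').
$$

By (4), the two sets of local coordinates are related by $z=Uz'+Vq'$ and $q=Vz'+Uq'$. Substituting into $q=Qz+g$ gives

$$
J\Phi'=W,\qquad\text{where}\quad J=U-QV,\quad W=(QU-V\ \ \ g). \tag{13}
$$

The bounds on the ratios give $U_{ii}\ge1/D$ and $|V_{ii}|/U_{ii}\le1-D^{-2}$. Write $J=(I-QVU^{-1})U$. Since $Q$ is an isometry for the weights $w$ of $(x,s)$, the Neumann series gives $\|J^{-1}\|_w\le D^3$. Hence $\|J^{-1}\|\le D^4$.

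Form $\tilde J$ and $\tilde W$ as in (13) from the given approximations. By (6), their errors are at most $3D^{-15}$. It follows that $\|\tilde J^{-1}\|\le2D^4$. Using $\|\Phi'\|\le D$, we obtain

$$
\|\tilde J^{-1}\tilde W-\Phi'\|=\big\|\tilde J^{-1}\big(\tilde W-W-(\tilde J-J)\Phi'\big)\big\|\le2D^4\cdot3D^{-15}(1+D)\le\tfrac14D^{-8}.
$$

By Lemma 5 with $\pi=O(\log D)$, we can compute $\tilde J^{-1}\tilde W$ to within $\frac14D^{-8}$ at the stated cost. Rounding the result gives the required copy. $\square$

Only the first chart is computed from the data. Let $L_0$ be an integer such that $2^{L_0}$ bounds $N$, the absolute values of the entries of $A,b,c,y^0,x^0,s^0$, and $1/\sigma_{\min}(A)$. Here $\sigma_{\min}(A)$ is the least of the $m$ singular values of $A$.

**Lemma 7.** *A $2^{-\pi}$-copy of $\Phi^0$ can be computed in $\tilde O(N^\omega(\pi+L_0))$ bit operations.*

**Proof.** In this proof $X$, $S$ and $w$ refer to the initial pair. Consider the point of $\mathcal M$ with first local coordinate $z$. By (2), its parameter is $\theta=w^Tz/N-1$. The vector $(d_y,d_x,d_s)=(\hat y,\hat x,\hat s)-\theta(y^0,x^0,s^0)$ lies in the kernel of $H$. With $\Theta=X^{-1}S$, this gives

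$$
(\Theta+E)d_x-\bar A^Td_y=S(z-2\theta e),\qquad \bar Ad_x=0, \tag{14}
$$

and $q=2X^{-1}d_x-(z-2\theta e)$. It therefore suffices to invert the matrix of (14) to within $2^{-\pi-O(L_0)}$.

We claim that this inverse has norm at most $2^{O(L_0)}$. Take a general right-hand side $(f_1,f_2)$ of norm one, and write

$$
d_x=u_0+u_1,\qquad u_1=\bar A^T(\bar A\bar A^T)^{-1}f_2,\qquad \bar Au_0=0 .
$$

Since $\sigma_{\min}(\bar A)\ge\sigma_{\min}(A)$, we have $\|u_1\|\le2^{L_0}$. Multiplying the first equation by $u_0^T$ gives

$$
u_0^T\Theta u_0=u_0^T\big(f_1-(\Theta+E)u_1\big),
$$

so $\|u_0\|\le2^{O(L_0)}$. The first equation then gives $\|d_y\|\le2^{O(L_0)}$, which proves the claim.

Multiplying the first block row by $X$ makes the matrix integral and does not increase the norm of its inverse. Lemma 5 now applies. $\square$

Let $K$ be a power of two. The *level* of an index $k\in\{1,\dots,K\}$ is the largest $j$ such that $2^j$ divides $k$. The level of $0$ is $1+\log_2K$. Put

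$$
\rho_j=\Gamma^{-8\cdot2^j}.
$$

Whenever we compute a $\rho_j$-copy of a chart, we also round it to $\rho_i$-copies for all $i<j$ and store them.

**Algorithm 2**

1. Use Lemma 7 to compute a $\rho_j$-copy of $\Phi^0$, where $j$ is the level of $0$.

2. For $k=1,\dots,K$, do the following.

   (a) Compute $(x^k,s^k)$ by Algorithm 1 from the $\rho_0$-copy of $\Phi^{k-1}$.

   (b) Let $j$ be the level of $k$. Use Lemma 6 with $D=\Gamma^{2^j}$ to compute a $\rho_j$-copy of $\Phi^k$ from the $\rho_{j+1}$-copy of $\Phi^{k-2^j}$. $\square$

**Proposition 8.** *Algorithm 2 is well defined. Its iterates are admissible and satisfy $\mu^k\le(\frac{1+\gamma}2)^k\mu^0$. It uses $\tilde O(N^\omega(K+L_0))$ bit operations.*

**Proof.** We argue by induction on $k$. Proposition 4 covers Step 2(a). If $k$ has level $j$, then $k-2^j$ has level at least $j+1$, so the copy needed in Step 2(b) has been stored. By Proposition 4, no entry of the iterate changes by more than a factor $D=\Gamma^{2^j}$ in $2^j$ iterations. Since $\rho_{j+1}=D^{-16}$ and $\rho_j=D^{-8}$, Lemma 6 applies.

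At most $K/2^j$ of the indices $1,\dots,K$ have level $j$, and each costs $\tilde O(N^\omega2^j)$ in Step 2(b). Every level therefore costs $\tilde O(N^\omega K)$, and there are $1+\log_2K$ levels. Step 1 costs $\tilde O(N^\omega(K+L_0))$. By Lemma 3, Steps 1 and 2 of Algorithm 1 cost $\tilde O(N^2K)$ in all.

It remains to account for the operations on the iterates themselves. For $k\ge1$, their entries have $O(\log N)$ significant bits and exponents of $O(\log(NKL_0))$ bits. So computing weights, ratios and new iterates fits within the bounds above. The initial pair has longer entries, but it is used only $O(1+\log K)$ times, at a cost of $\tilde O(N(K+L_0))$ each time. $\square$

We next extract an accurate point from the last chart. Put $\bar\theta=(\frac{1+\gamma}2)^K$, and let $h$ be the vector in (5) for $\Phi^K$. The point of $\mathcal M$ with $z=2e$ in this chart is

$$
\hat x=X^K(e+h/2),\qquad \hat s=S^K(e-h/2).
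$$

It is positive, and $\hat x_i\hat s_i=x_i^Ks_i^K(1-h_i^2/4)$. By (3), its parameter $\theta$ satisfies

$$
0<\theta\le\bar\theta,\qquad \hat x_i\hat s_i\ge\tfrac12\beta\theta\mu^0\quad\text{for all } i. \tag{15}
$$

By (2), its entries are at most $2N\mu^0\le2^{O(L_0)}$.

Since $K$ has level $\log_2K$, we hold a $\Gamma^{-8K}$-copy of $\Phi^K$. It gives binary approximations $\tilde x,\tilde s$ of $\hat x,\hat s$ with relative error at most $2^{-K-2}\le\bar\theta/4$ in each entry. By Lemma 5, we also compute a vector $\tilde y$ within $2^{-K}$ of

$$
(\bar A\bar A^T)^{-1}\bar A(E\tilde x-\tilde s),
$$

which is the minimizer of $\|H(\cdot,\tilde x,\tilde s)\|$. Comparison with $\hat y$ in (2) gives

$$
\|H(\tilde y,\tilde x,\tilde s)\|\le2^{O(L_0)}\bar\theta, \tag{16}
$$

where the constant does not depend on $K$. The entries of $(\tilde y,\tilde x,\tilde s)$ have $O(K\log N+L_0)$ bits, and they are computed within the bound of Proposition 8.

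We can now prove the main theorem. Its last step is a rounding to the optimal face, in the manner of Ye [22].

**Theorem 9.** *Let $A,b,c$ be integral, let $A$ have full row rank, and let $(n+1)\Delta\le2^L$. Fix rational constants $\beta,\gamma\in(0,1)$. Take any, possibly infeasible, initial point in $\mathcal N_\infty^\sim(\beta)$ whose entries are integers of absolute value at most $2^L$. Then Algorithm 2 with $K=O(L)$ iterations, followed by one rounding step, yields an exact rational strictly complementary solution of (HLF). All iterates lie in $\mathcal N_\infty^\sim(\beta)$. The computation is deterministic and uses $\tilde O(n^\omega L)$ bit operations in all.*

**Proof.** Cramer's rule, applied to a basis of $A$, gives $1/\sigma_{\min}(A)\le m\Delta$. So we may take $L_0=L$. The constants in all bounds of the form $2^{O(L)}$ below are independent of $K$.

*Minors.* Up to sign, every nonzero minor of the matrix of $H$ is $1$ or a minor of $\begin{pmatrix}0&\bar A\\-\bar A^T&E\end{pmatrix}$. Deleting the last row and column of this matrix leaves $\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}$, whose minors are at most $\Delta^2$ in absolute value. Expansion along that row and column bounds every minor of $H$ by $(2N)^2\Delta^4=2^{O(L)}$.

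*The partition.* The solutions of (HLF) form a pointed cone, because $\bar A$ has full row rank. For each $i$, some extreme ray of this cone has $x_i+s_i>0$. By Cramer's rule, this ray contains a nonzero integer vector with entries of absolute value at most $2^{O(L)}$. Adding $N$ such vectors gives an integral strictly complementary solution $(y^*,x^*,s^*)$ with

$$
\Xi:=(x^0)^Ts^*+(s^0)^Tx^*\le2^{O(L)}.
$$

By (1) and (2),

$$
\hat x^Ts^*+\hat s^Tx^*=\theta\,\Xi .
$$

If $x_i^*>0$, then $x_i^*\ge1$ and so $\hat s_i\le\theta\Xi$. By (15) and $\mu^0\ge1$, it follows that $\hat x_i\ge\beta/(2\Xi)$. The symmetric statement holds if $s_i^*>0$.

Let $K$ be the least power of two with $\bar\theta\le2^{-aL}$, where $a$ is a sufficiently large constant. Then $K=O(L)$. For each $i$, one of $\tilde x_i,\tilde s_i$ is at least $\beta/(4\Xi)$, and the other is at most $2\bar\theta\Xi$ and is the smaller of the two.

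*Rounding.* Set the smaller entry of each pair to zero. Let $u$ consist of $\tilde y$ and the $N$ remaining entries, and let $G$ consist of the corresponding columns of $H$. By (16),

$$
\|Gu\|\le2^{O(L)}\bar\theta .
$$

Choose a nonsingular submatrix $G_0$ of $G$ whose order is the rank of $G$, and let $I$ be its set of rows. Solve $G_0d=(Gu)_I$ exactly, and subtract $d$ from the entries of $u$ that correspond to the columns of $G_0$.

The rows in $I$ span the row space of $G$, so the resulting vector lies in the kernel of $G$. Cramer's rule gives $\|d\|\le2^{O(L)}\bar\theta$, which is less than $\beta/(4\Xi)$ when $a$ is large. Hence the $N$ retained entries stay positive, and we have a strictly complementary solution of (HLF).

*Cost.* Proposition 8 and the discussion after it cover everything except finding $G_0$ and $d$. For these we use two standard facts. Over a prime field, a largest nonsingular submatrix, a determinant and the solution of a nonsingular system can be computed deterministically in matrix multiplication time [13]. Also, reduction of an integer modulo many primes and Chinese remaindering take nearly linear time [8, Chapter 10].

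A nonzero minor of $G$ has $O(L)$ prime divisors. So we can find $G_0$ by computing a largest nonsingular submatrix modulo each of the first $O(L)$ primes and keeping one of greatest order.

After the power-of-two denominator of $u$ is cleared, $\det G_0$ and the entries of $(\det G_0)d$ are integers with $O(L\log N)$ bits. We recover them from their residues modulo the first $O(L\log N)$ primes that do not divide $\det G_0$. All these primes have $O(\log(NL))$ bits, so the total cost is $\tilde O(N^\omega L)$. $\square$

An approximate solution needs no bound on the minors. The conditioning of the data and the number of digits requested then enter the cost as a sum.

**Corollary 10.** *Let the data and the initial point in $\mathcal N_\infty^\sim(\beta)$ be integral, let $A$ have full row rank, and let $\beta,\gamma$ be constants as above. Let $L_0$ be as defined before Lemma 7. For every integer $\ell\ge1$, one can compute in $\tilde O(n^\omega(L_0+\ell))$ bit operations a point $(y,x,s)$ with $x,s>0$ and*

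$$
x^Ts\le2^{-\ell},\qquad \|H(y,x,s)\|\le2^{-\ell},\qquad \frac12\le\frac{(s^0)^Tx+(x^0)^Ts}{(x^0)^Ts^0}\le3 .
$$

**Proof.** Run Algorithm 2 with a sufficiently large $K=O(L_0+\ell)$ and return $(\tilde y,\tilde x,\tilde s)$. The three conditions follow from (2), (3), (15) and (16). $\square$

## 6 Conclusion

We close with some remarks on the scope of Theorem 9.

- The model, the neighborhood and the freedom to start at an infeasible point are those of [12]. The step is different, so the theorem says nothing new about the power-series algorithm itself.

- High precision is needed only rarely. After the initial point, the iterates have $O(\log n)$ significant bits per entry. A chart with about $2^j\log n$ bits per entry is computed in at most a $2^{-j}$ fraction of the iterations. The cost of $\tilde O(n^\omega)$ bit operations per iteration, up to factors polylogarithmic in $L$, is therefore an average and not a worst case.

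- The removal of the factor $L$ does not rely on fast matrix multiplication. With the schoolbook matrix product and fast integer arithmetic, the total is $\tilde O(n^3L)$ bit operations.

- The bound takes no advantage of sparsity or of a small number of constraints. When $n$ is much larger than $m$, methods such as [5] may be faster. Our constants are also large, and we make no claim about practical performance.

## References

[1] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP," *SIAM Journal on Optimization* 16 (2005) 400-417.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," *Proceedings of SODA* (2025).

[3] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications," *Theory of Computing* 8 (2012) 121-164.

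[4] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time," *Proceedings of SODA* (2020).

[5] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song, "Solving tall dense linear programs in nearly linear time," *Proceedings of STOC* (2020).

[6] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021).

[7] J. Demmel, I. Dumitriu, and O. Holtz, "Fast linear algebra is stable," *Numerische Mathematik* 108 (2007) 59-91.

[8] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. (Cambridge University Press, 2013).

[9] M. Ghadiri, R. Peng, and S. S. Vempala, "The bit complexity of efficient continuous optimization," *Proceedings of FOCS* (2023), arXiv:2304.02124.

[10] A. Gleixner and D. E. Steffy, "Linear programming using limited-precision oracles," *Mathematical Programming* 183 (2020) 525-554.

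[11] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in: H. W. Kuhn and A. W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, 1956) 53-97.

[12] P.-F. Hung and Y. Ye, "An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods," manuscript (March 1994); *SIAM Journal on Optimization* 6 (1996) 570-586. Theorem numbers refer to the manuscript.

[13] O. H. Ibarra, S. Moran, and R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," *Journal of Algorithms* 3 (1982) 45-56.

[14] S. Jiang, R. Kyng, and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[15] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373-395.

[16] D. H. Lehmer, "Euclid's algorithm for large numbers," *American Mathematical Monthly* 45 (1938) 227-233.

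[17] A. Novocin, D. Stehlé, and G. Villard, "An LLL-reduction algorithm with quasi-linear time complexity," *Proceedings of STOC* (2011).

[18] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint (2026).

[19] F. A. Potra, "Corrector-predictor methods for monotone linear complementarity problems in a wide neighborhood of the central path," *Mathematical Programming* 111 (2008) 243-272.

[20] A. Schönhage, "Schnelle Berechnung von Kettenbruchentwicklungen," *Acta Informatica* 1 (1971) 139-144.

[21] P. M. Vaidya, "An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations," *Mathematical Programming* 47 (1990) 175-201.

[22] Y. Ye, "On the finite convergence of interior-point algorithms for linear programming," *Mathematical Programming* 57 (1992) 325-335.

[23] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53-67.

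[24] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).
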